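# On the Hardest Case for the Conjugate Gradient Method with an Unbiased Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank's tridiagonal matrix has been called the hardest case for the conjugate gradient method (CG). R.-C. Li computed its residuals for an unbiased right-hand side, one that gives all eigenvectors equal weight in the norm being minimized. We ask which positive definite matrix of order $n$ and condition number $\kappa$ maximizes this residual at step $k$, in exact arithmetic. A maximizer has exactly $k+1$ distinct eigenvalues. Its residual is Meinardus' bound times a factor of exact order $\big(1-k/n+k/(n\sqrt\kappa)\big)^{1/2}$. An integer apportionment problem gives this factor with a relative error that tends to zero uniformly as $n-k+k/\sqrt\kappa\to\infty$. For large $n$, the maximum exceeds Frank's residual by a factor of order $\sqrt n$ at $k=\lfloor n/2\rfloor$, but by only 0.12% to 0.21% at $k=n-1$. Moreover, a matrix of the same order and no larger condition number that is at least as hard as Frank's at step $n-1$ is at most 2.6 times as hard at any step.

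## 1 Introduction

Frank's matrix [3] is the $n\times n$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Golub and O'Leary [4] described it informally as the hardest case for conjugate gradients. Li [8] measured how hard it is by finding its residuals in closed form. His formula gives the superlative a meaning that can be tested. With the residual measured as in [8], which matrix is the hardest, and how close does Frank's come?

Let $A=U\Lambda U^*$ be positive definite with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$, and solve $Ax=b$ starting from zero. Put $g=\Lambda^{-1/2}U^*b$ for CG, whose residual is measured in the $A^{-1}$-norm. Put $g=U^*b$ for MINRES, whose residual is measured in the Euclidean norm. We call $b$ *unbiased* if all entries of $g$ have the same modulus. The relative residual at step $k$ is then

$$\rho_k(\lambda)=\min_{\deg p\le k,\ p(0)=1}\Big(\frac1n\sum_{j=1}^n p(\lambda_j)^2\Big)^{1/2}. \tag{1.1}$$

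This is the quantity in [8, Theorems 3.1 and 4.1]. It does not change when $A$ is scaled, so our question concerns

$$H=H(n,k,\kappa)=\max_{\lambda\in[1,\kappa]^n}\rho_k(\lambda),\qquad 1\le k<n,\quad \kappa>1. \tag{1.2}$$

Meinardus' bound [12] gives $H\le M$, where $M=1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$ and $T_k$ is the Chebyshev polynomial. The bound is attained if the right-hand side may be chosen freely [5, 9]. Hoel and Levine [6] found the same fact in the design of experiments; see [2] for a recent treatment. Rounding their weights upward to multiples of $1/n$, as in [14], gives $H^2\ge(1-k/n)M^2$. Residuals have also been studied for particular spectra [8, 9, 10], for prescribed limiting eigenvalue distributions [1], and for random matrices [13]. In particular, Liesen and Tichý [10] compare unbiased and worst-case right-hand sides for tridiagonal Toeplitz matrices. We know of no earlier work on (1.2), and of no general upper bound for $H$ better than $M$.

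We show that every maximizer has exactly $k+1$ distinct eigenvalues and that

$$\frac12\Big(n-k+\frac k{\sqrt\kappa}\Big)\le\frac{nH^2}{M^2}\le N\le4\Big(n-k+\frac k{\sqrt\kappa}\Big).$$

Here $N$ is the value of an apportionment problem that a greedy rule solves. The middle inequality becomes an asymptotic equality as $n-k+k/\sqrt\kappa\to\infty$, however $\kappa$ varies with $n$ and $k$. The main tool is the convexity of the logarithms of the absolute Lagrange coefficients as functions of the logarithms of the nodes.

For Frank's matrix of large order, compared with matrices of the same order and condition number, the answer depends on the step. Halfway through the iteration it misses the maximum by a factor of about $0.53\sqrt n$. At step $n-1$ the factor lies between $1.0012$ and $1.0021$. Finally, for every $n$, no competitor that matches it at step $n-1$ exceeds it by more than a factor $2.6$ at any step.

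Section 2 develops the convexity argument, Section 3 estimates $H$, and Section 4 treats Frank's example. Section 5 contains further consequences and says what remains open.

**Notation.** $\mathcal P_k$ is the space of real polynomials of degree at most $k$, $\iota=\sqrt{-1}$, and $a\sim b$ means $a/b\to1$. We set

$$d=n-k,\qquad \varepsilon=\kappa^{-1/2},\qquad r=\frac{1-\varepsilon}{1+\varepsilon},\qquad\text{so that}\quad M=\frac2{r^k+r^{-k}}.$$

A *multiplicity vector* is a vector $m=(m_0,\dots,m_k)$ of positive integers with sum $n$. Finally, $\delta_0=\delta_k=1/2$ and $\delta_i=1$ for $0<i<k$.

## 2 A framework for bounding the residual over all spectra

For nodes $0<x_0<\dots<x_k$ put

$$L_i(x)=\prod_{j\ne i}\frac1{|1-x_i/x_j|}.$$

Lagrange interpolation gives

$$p(0)=\sum_{i=0}^k(-1)^iL_i(x)\,p(x_i)\qquad(p\in\mathcal P_k). \tag{2.1}$$

Suppose the spectrum consists of the $x_i$ with multiplicities $m_i$. Since the values $p(x_i)$ can be prescribed freely, the Cauchy–Schwarz inequality yields the standard formula

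$$\frac1{n\rho_k^2}=\sum_{i=0}^k\frac{L_i(x)^2}{m_i}. \tag{2.2}$$

Only spectra of this form need to be considered.

**Theorem 2.1** *The maximum in* (1.2) *is attained. Every maximizer has exactly $k+1$ distinct entries, among them $1$ and $\kappa$.*

*Proof:* As an infimum of continuous functions, $\rho_k$ is upper semicontinuous, so a maximizer $\lambda$ exists. Since $H>0$ by (2.2), it has at least $k+1$ distinct entries. The minimizer $p$ in (1.1) is therefore unique and depends smoothly on the spectrum near $\lambda$. It is characterized by $p(0)=1$ and the normal equations

$$\sum_j\lambda_j^{\,l}\,p(\lambda_j)=0\qquad(1\le l\le k).$$

In particular $p$ is not constant.

Suppose $p(\lambda_j)=0$ for some $j$. The normal equations still hold when $\lambda_j$ is deleted. Thus $p$ minimizes the sum of squares over the other $n-1$ entries, with the same value $nH^2>0$. Those entries must include $k+1$ distinct values, so $p$ is their only minimizer. Moving $\lambda_j$ to a point where $p\ne0$ now strictly increases $\rho_k$, a contradiction.

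Hence $p(\lambda_j)\ne0$ for all $j$. By the normal equations,

$$\partial(n\rho_k^2)/\partial\lambda_j=2p(\lambda_j)p'(\lambda_j).$$

Every entry in $(1,\kappa)$ is therefore a zero of $p'$. There are at most $k-1$ such zeros, and the theorem follows. ∎

By a *reference* we mean a polynomial $q\in\mathcal P_k$ with $q(0)=1$, together with points $y_0<\dots<y_k$ of $[1,\kappa]$, such that $(-1)^iq(y_i)>0$ and each $y_i$ is a local maximum point of $|q|$ on $[1,\kappa]$. Its *weights* are

$$w_i=L_i(y)\,|q(y_i)|.$$

They sum to $1$ by (2.1).

**Lemma 2.1** *For any reference and any nodes $x_0<\dots<x_k$ in $[1,\kappa]$, with $v_i=\log(x_i/y_i)$,*

$$\Delta(x):=\sum_{i=0}^kw_i\log\frac{L_i(x)}{L_i(y)}\ \ge\ \frac1{4\kappa}\max_l\,(v_l-v_0)^2. \tag{2.3}$$

*Proof:* For $0\le s\le1$ the nodes $x_i(s)=y_ie^{sv_i}$ are increasing in $i$ and lie in $[1,\kappa]$. Let $f(s)=\sum_iw_i\log L_i(x(s))$. For small $s$ we have $|q(x_i(s))|\le|q(y_i)|$, so (2.1) gives

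$$\sum_iL_i(x(s))\,|q(y_i)|\ge1,$$

with equality at $s=0$. The derivative of the left side at $s=0$ equals $f'(0)$. Hence $f'(0)\ge0$.

The second derivative of $-\log|1-e^u|$ is $(e^u+e^{-u}-2)^{-1}$, which is at least $1/\kappa$ for $0<|u|\le\log\kappa$. Therefore, for every $l$,

$$f''(s)\ge\frac1\kappa\sum_iw_i\sum_j(v_i-v_j)^2\ge\frac{(v_l-v_0)^2}{2\kappa}.$$

Taylor's formula for $f(1)-f(0)$ gives (2.3). ∎

**Theorem 2.2** *For any reference, and any spectrum with nodes $x_0<\dots<x_k$ in $[1,\kappa]$ and multiplicity vector $m$,*

$$n\rho_k^2\le e^{-2\Delta(x)}\prod_{i=0}^k\Big(\frac{m_i\,q(y_i)^2}{w_i}\Big)^{w_i}. \tag{2.4}$$

*Proof:* Apply the weighted arithmetic–geometric mean inequality to (2.2):

$$\sum_iw_i\frac{L_i(x)^2}{m_iw_i}\ge\prod_i\Big(\frac{L_i(x)^2}{m_iw_i}\Big)^{w_i}=e^{2\Delta(x)}\prod_i\Big(\frac{L_i(y)^2}{m_iw_i}\Big)^{w_i}.$$

Then substitute $L_i(y)=w_i/|q(y_i)|$. ∎

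Since $\Delta\ge0$, each reference gives a bound that does not involve the unknown nodes. We use a Chebyshev polynomial in Section 3 and a Dirichlet kernel in Section 4.

## 3 The hardest case

For $0\le\theta\le\pi$ let

$$\xi(\theta)=1+(\kappa-1)\sin^2\frac\theta2,\qquad P(\theta)=\frac{1-r^2}{|1-re^{\iota\theta}|^2}=\frac{\sqrt\kappa}{\xi(\theta)},$$

and put $\theta_i=i\pi/k$. In this section the reference is

$$q(\lambda)=M\,T_k\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big),\qquad y_i=\xi(\theta_i),\qquad q(y_i)=(-1)^iM.$$

We also need perturbations of these nodes. They come from the classical Bernstein–Szegő construction [15, §2.6].

**Lemma 3.1** *Let $h\in\mathcal P_k$ have no zeros in the closed unit disk, with $h(1)>0$. Put $\psi(\theta)=k\theta-\operatorname{Im}\log h(e^{\iota\theta})$, where $\log h$ is analytic in the disk and real on $[-1,1]$. Suppose $\psi'>0$ on $[0,\pi]$. Define $\vartheta_i$ by $\psi(\vartheta_i)=i\pi$, and let $x_i=\xi(\vartheta_i)$. Then*

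$$L_i(x)=\frac{r^{-k}h(r)-r^kh(1/r)}2\cdot\frac{\delta_iP(\vartheta_i)}{|h(e^{\iota\vartheta_i})|\,\psi'(\vartheta_i)},\qquad |r^kh(1/r)|\le h(r). \tag{3.1}$$

*Proof:* The function $z^kh(1/z)/h(z)$ is analytic in the disk and unimodular on the circle, which gives the inequality.

Next, note that $\psi(0)=0$ and $\psi(\pi)=k\pi$. The function

$$\Omega=\tfrac14(z^{-1}-z)\big(z^{-k}h(z)-z^kh(1/z)\big)$$

is a polynomial of degree $k+1$ in $c=(z+z^{-1})/2$. At $z=e^{\iota\theta}$ it equals $-|h|\sin\theta\sin\psi$. Its zeros are therefore $c_i=\cos\vartheta_i$, and at these zeros $|d\Omega/dc|=|h|\psi'/\delta_i$.

The variable $\xi$ is affine in $c$, and $\xi=0$ corresponds to $z=r$. At that point $c-c_i=|1-re^{\iota\vartheta_i}|^2/(2r)$. Evaluating the Lagrange polynomial $\Omega(c)/\big((c-c_i)\Omega'(c_i)\big)$ there gives (3.1). ∎

Taking $h=1$ identifies the weights of the reference, which are those of Hoel and Levine [6]:

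$$w_i=\frac{\tau\,\delta_iP(\theta_i)}k\le\frac1{k\varepsilon},\qquad\tau=\frac{1-r^{2k}}{1+r^{2k}}. \tag{3.2}$$

Define

$$N(m)=\prod_{i=0}^k\Big(\frac{m_i}{w_i}\Big)^{w_i},\qquad N=\max_mN(m), \tag{3.3}$$

where $m$ runs over multiplicity vectors. This is the apportionment problem of Theil and Schrage [16]. Since the logarithm is concave, it is solved greedily: start from $m=(1,\dots,1)$ and, $d-1$ times, add $1$ to an entry with the largest value of $w_i\log(1+1/m_i)$.

**Lemma 3.2** *For $0<\sigma\le1$,*

$$N\le(d+k\sigma)\Big(\frac{1+\varepsilon/\sigma}{1+\varepsilon}\Big)^2. \tag{3.4}$$

*Proof:* Let $s=(1-\sigma)/(1+\sigma)$ and $a(\theta)=(1-s)^2/|1-se^{\iota\theta}|^2$. On $[0,\pi]$ this function is nonincreasing, starts at $1$, and has mean $\sigma$. Hence

$$N(m)\prod_ia(\theta_i)^{w_i}\le\sum_im_ia(\theta_i)\le d-1+\sum_ia(\theta_i)\le d+k\sigma.$$

The Fourier coefficients of $P$ are $r^{|j|}$. So (3.2) gives, for $j\ge0$,

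$$\sum_iw_i\cos j\theta_i=\tau\sum_{l\in\mathbb Z}r^{|j+2kl|}\ge r^j\,\tau\sum_{l\in\mathbb Z}r^{|2kl|}=r^j.$$

Using $\log|1-se^{\iota\theta}|=-\sum_{j\ge1}j^{-1}s^j\cos j\theta$, we obtain

$$\prod_ia(\theta_i)^{-w_i}\le\Big(\frac{1-rs}{1-s}\Big)^2=\Big(\frac{1+\varepsilon/\sigma}{1+\varepsilon}\Big)^2.\qquad∎$$

**Theorem 3.1** *For all $1\le k<n$ and $\kappa>1$,*

$$\max\{d,k\varepsilon\}\le\frac{nH^2}{M^2}\le N\le\min\Big\{4(d+k\varepsilon),\ d\big(1+\sqrt{k\varepsilon/d}\,\big)^3\Big\}. \tag{3.5}$$

*Along every sequence of triples $(n,k,\kappa)$ with $d+k\varepsilon\to\infty$,*

$$H\sim M\sqrt{N/n}. \tag{3.6}$$

*Proof:* The middle inequality in (3.5) follows from Theorems 2.1 and 2.2.

For the first inequality, use the nodes $y_i$ and a multiplicity vector with $m_i\ge\lceil dw_i\rceil$. One exists because $\sum_i\lceil dw_i\rceil<n+1$. By (2.2), $M^2/(n\rho_k^2)=\sum_iw_i^2/m_i$. This is at most $1/d$, and also at most $\max_iw_i\le1/(k\varepsilon)$.

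For the last inequality, take $\sigma=\varepsilon$ in (3.4) to get $4(d+k\varepsilon)$. Now let $u=\sqrt{k\varepsilon/d}$. If $\varepsilon\le u$, then $\sigma=\varepsilon/u$ gives $N\le d(1+u)^3$. Otherwise $\sigma=1$ gives $N\le d+k<d(1+u)$.

To prove (3.6), it suffices to find in every sequence a subsequence along which it holds. If $k\varepsilon/d\to0$, it follows from (3.5). We may therefore assume

$$k\varepsilon\to\infty,\qquad d=O(k\varepsilon).$$

In particular $r^k\le e^{-2k\varepsilon}\to0$. All error terms below are uniform in $i$.

*Step 1: the multiplicities.* Let $m$ attain $N$. Since $w_1>\dots>w_k$, exchanging entries shows that $m_1\ge\dots\ge m_k$. If $m_i\ge2$, moving one unit from $m_i$ to $m_j$ cannot increase $N(m)$, and so

$$\frac{w_j}{m_j+1}\le\frac{w_i}{m_i-1}.$$

For $1\le j\le k\varepsilon/2$ we have $\xi(\theta_j)<2$, hence $w_j\ge w_i/2$ for every $i$. One of these $j$ has $m_j\le1+d/\lfloor k\varepsilon/2\rfloor$. Thus $\max_im_i=O(1)$.

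Let $\mathsf b(z)=(z-r)/(1-rz)$ and $\phi_i=\int_0^{\theta_i}P$, so that $\mathsf b(e^{\iota\theta_i})=e^{\iota\phi_i}$ and $\phi_k=\pi$. Because

$$P\le1/\varepsilon,\qquad|P'/P|\le2/\varepsilon, \tag{3.7}$$

we have $\phi_i-\phi_{i-1}\sim\pi w_i$ for $0<i<k$. All the gaps and all the weights tend to zero.

The step functions equal to $m_i$ on $(\phi_{i-1},\phi_i]$ are monotone and uniformly bounded. By Helly's selection theorem, we may assume that they converge almost everywhere to a bounded function $\mu\ge1$. Put $\bar\mu=\exp\big(\frac1\pi\int_0^\pi\log\mu\big)$. Then $\prod_im_i^{w_i}\to\bar\mu$.

Lemma 3.2 with $n=k+1$ and $\sigma=\varepsilon$ gives $\prod_iw_i^{-w_i}\le\big(1+\frac1{k\varepsilon}\big)k(1-r^2)$. Consequently

$$N\le(1+o(1))\,k(1-r^2)\,\bar\mu. \tag{3.8}$$

*Step 2: the nodes.* Fix $\eta>0$. There is a real polynomial $G$ with $G(0)=1$, without zeros in the closed unit disk, such that

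$$\frac1\pi\int_0^\pi\frac{d\phi}{\mu(\phi)\,|G(e^{\iota\phi})|^2}\le\frac{1+\eta}{\bar\mu}. \tag{3.9}$$

Indeed, the Fejér means $\sum_{j\ge1}c_j\cos j\phi$ of the even extension of $\log(\bar\mu/\mu)$ converge to it boundedly almost everywhere. Take one of high order, and let $G$ be a Taylor polynomial of high order of $\exp\big(\frac12\sum_jc_jz^j\big)$.

Keep $G$ fixed and put $l=\lfloor k/(1+\deg G)\rfloor$, so that $r^l\to0$. Define

$$h(z)=\frac{1-(rz)^l}{1-rz}\;G\Big(\mathsf b(z)\big(1-(rz)^l\big)\Big).$$

This is a real polynomial of degree at most $k$. On the closed disk the argument of $G$ has modulus at most $1+r^l$. So eventually $h$ has no zeros there, and $h(1)>0$.

On the circle $|\mathsf b'|=P\le1/\varepsilon$. Also $lr^l\le1/(1-r)\le1/\varepsilon$. Hence, on the circle,

$$\operatorname{Im}\log h=O(1),\qquad h'/h=O(1/\varepsilon)=o(k).$$

Lemma 3.1 therefore applies, with $\psi'\sim k$ and $\vartheta_i=\theta_i+O(1/k)$. By (3.7),

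$$P(\vartheta_i)\sim P(\theta_i),\qquad|h(e^{\iota\vartheta_i})|^2\sim\frac{P(\theta_i)\,|G(e^{\iota\phi_i})|^2}{1-r^2}.$$

Moreover $h(r)\sim1/(1-r^2)$. Inserting these estimates in (3.1) and using (3.2) gives

$$M^2L_i(x)^2\sim\frac{w_i^2}{(1-r^2)P(\theta_i)\,|G(e^{\iota\phi_i})|^2}\le\frac{w_i}{k(1-r^2)\,|G(e^{\iota\phi_i})|^2}.$$

Give $x_i$ the multiplicity $m_i$. The sum $\sum_iw_i/\big(m_i|G(e^{\iota\phi_i})|^2\big)$ tends to the left side of (3.9). By (2.2),

$$\frac{nH^2}{M^2}\ge(1+o(1))\,\frac{k(1-r^2)\,\bar\mu}{1+\eta}.$$

Compare this with (3.8) and let $\eta\to0$. ∎

For fixed $\kappa$ we can also identify the limiting eigenvalue distribution of the maximizers. For $c>0$ define the staircase function

$$m_c(\theta)=1+\#\{j\ge1:\ cP(\theta)\log(1+1/j)>1\}.$$

The integer $m_c(\theta)$ maximizes $cP(\theta)\log m-m$ over positive integers $m$. Since $P$ is strictly monotone, the mean of $m_c$ is continuous in $c$, and it takes every value in $[1,\infty)$.

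**Theorem 3.2** *Fix $\kappa>1$ and let $n\to\infty$ with $k/n\to t\in(0,1]$. Choose $c>0$ with $\frac1\pi\int_0^\pi m_c\,d\theta=1/t$. Then*

$$\frac{H^2}{M^2}\to\frac{4t\sqrt\kappa}{(\sqrt\kappa+1)^2}\exp\Big(\frac1\pi\int_0^\pi P\log m_c\,d\theta\Big). \tag{3.10}$$

*The eigenvalue distributions of any sequence of maximizers converge weakly to the image under $\xi$ of the measure $t\,m_c(\theta)\,d\theta/\pi$.*

*Proof:* Let $f_i(j)=cP(\theta_i)\log j-j$ and $m_i^*=m_c(\theta_i)$. For a multiplicity vector $m$ put

$$e_i=f_i(m_i^*)-f_i(m_i)\ge0,\qquad E(m)=\frac{m_0+m_k}{2k}+\frac1k\sum_i\delta_ie_i.$$

By (3.2) and the convergence of Riemann sums, uniformly in $m$,

$$\frac c\tau\sum_iw_i\log m_i=\frac nk+\frac1k\sum_i\delta_if_i(m_i^*)-E(m)=\frac c\pi\int_0^\pi P\log m_c\,d\theta-E(m)+o(1).$$

Since $\sum_im_i^*=n+o(k)$, changing $o(k)$ entries of $m^*$ by bounded amounts produces a multiplicity vector with $E=o(1)$. Also $\frac1\pi\int_0^\pi P\log P=-\log(1-r^2)$, so $\prod_iw_i^{-w_i}\sim k(1-r^2)$. Now (3.10) follows from (3.6).

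Let a maximizer have nodes $x$ and multiplicities $m$. By (2.4) and (3.6), $\Delta(x)\to0$ and $N(m)/N\to1$. As $x_0=y_0=1$, the first limit and (2.3) give $\max_i|x_i-y_i|\to0$. The second limit gives $E(m)\to0$.

Outside any fixed neighborhood of the finitely many angles where the integer maximizer is not unique, concavity gives $e_i\ge\gamma|m_i-m_i^*|$ with some $\gamma>0$. For all $i$ we have $e_i\ge m_i/2-C$, with $C$ independent of the neighborhood. Shrinking the neighborhood shows that $k^{-1}\sum_i|m_i-m_i^*|\to0$, which proves the last claim. ∎

**Remark 3.1** For $t=1$ the limit is the distribution of the Chebyshev zeros, as is commonly expected of a hard case. If $1/t$ is not an integer, $m_c$ cannot be constant, and the hardest distribution is a different one.

## 4 Frank's example

The eigenvalues of Frank's matrix are $4\sin^2\big((2j-1)\alpha\big)$ for $1\le j\le n$, where $\alpha=\pi/(4n+2)$. Its condition number $\kappa_n$ satisfies

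$$\sqrt{\kappa_n}=\frac{\cos2\alpha}{\sin\alpha}\le\frac{4n+2}\pi,\qquad\sqrt{\kappa_n}\sim\frac{4n}\pi. \tag{4.1}$$

Write $F_k$ for its residual (1.1), and $H_k=H(n,k,\kappa_n)$. Li [8, Theorem 3.1] proved that

$$nF_k^2=\frac{(2n+1)(n-k)}{2(2k+1)(n-k)+1}. \tag{4.2}$$

**Theorem 4.1** *If $k\ge1$ and $n-k\to\infty$, then*

$$H_k\sim\frac{\sqrt{1-k/n}}{\cosh\frac{\pi k}{2n}},\qquad\frac{H_k}{F_k}\sim\frac{\sqrt{(2k+1)(1-k/n)}}{\cosh\frac{\pi k}{2n}}.$$

*Proof:* By (4.1), $k\varepsilon$ is bounded and $1/M\sim\cosh\frac{\pi k}{2n}$. Thus (3.5) gives $nH_k^2\sim dM^2$, while (4.2) gives $F_k^2\sim1/(2k+1)$. ∎

Frank's eigenvalues are distinct, so by Theorem 2.1 his matrix is not a maximizer for any $k\le n-2$. At $k=n-1$ the quantity $d+k\varepsilon$ stays bounded and (3.6) does not apply. A different reference settles this step.

**Theorem 4.2** *For all sufficiently large $n$,*

$$1.0012<\frac{H_{n-1}}{F_{n-1}}<1.0021.$$

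*Proof:* Let $k=n-1$ and $\nu=k(k+1)$. Scale $[1,\kappa_n]$ to $[a,4]$, where $a=4/\kappa_n$. Then $\nu a\to\pi^2/4$. Define $q\in\mathcal P_k$ by

$$q(4\sin^2\phi)=\frac{\sin(2k+1)\phi}{(2k+1)\sin\phi}. \tag{4.3}$$

It has $k$ simple zeros in $(0,4)$, all larger than $a$ when $n$ is large. It satisfies $q(0)=1$ and the Jacobi equation

$$\lambda(4-\lambda)q''+(6-2\lambda)q'+\nu q=0. \tag{4.4}$$

Let $y_0=a$ and $y_k=4$, and let $y_1,\dots,y_{k-1}$ be the zeros of $q'$. This is a reference.

Put $c_i=w_i/q(y_i)^2$. All multiplicities equal $1$ at this step. Theorem 2.2, and (2.2) for the nodes $y$, give

$$\exp\Big(\sum_iw_i\log c_i\Big)\le\frac1{nH_{n-1}^2}\le\sum_iw_ic_i. \tag{4.5}$$

We evaluate both sides. With $\omega(\lambda)=(\lambda-a)(\lambda-4)q'(\lambda)$ we have $L_i(y)=|\omega(0)|/|y_i\omega'(y_i)|$. Equation (4.4) gives $q'(0)=-\nu/6$, and then

$$w_i=\frac{2a\,\delta_i}{3(y_i-a)}\qquad(1\le i\le k).$$

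At these nodes the derivative of (4.3) with respect to $\phi$ vanishes, so $\cos(2k+1)\phi=q\cos\phi$. Combined with (4.3), this gives $q(y_i)^{-2}=1+\nu y_i$. Hence

$$c_i=\tfrac23\nu a\,\delta_i+(1+\nu a)w_i\qquad(1\le i\le k). \tag{4.6}$$

In particular, the term $i=k$ contributes $o(1)$ to both sums in (4.5).

As $n\to\infty$, $q(z/\nu)\to Q(z)=\sin\sqrt z/\sqrt z$ locally uniformly in $\mathbb C$. The sums $\sum_{0<i<k}(\nu y_i-\nu a)^{-j}$ for $j=1,2$ are given by the logarithmic derivative of $q'$ and its derivative. They therefore converge to

$$s_1=-\frac{Q''}{Q'}=\frac6{\pi^2}-\frac12,\qquad s_2=\Big(\frac{Q''}{Q'}\Big)^2-\frac{Q'''}{Q'}=s_1^2-\frac{10s_1-1}{\pi^2}.$$

Here the derivatives are taken at $z=\pi^2/4$, where $Q=2/\pi$ and $Q'=-4/\pi^3$, and we used $4zQ''+6Q'+Q=0$.

Set $\beta=\pi^2/6$ and $\gamma=1+\pi^2/4$. It follows that

$$w_0\to1-\beta s_1=\frac{\pi^2}{12},\qquad c_0\to\frac{\pi^4}{48},\qquad\sum_{i\ge1}w_i^2\to W:=\beta^2s_2=0.00978535\ldots.$$

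By (4.6), the right side of (4.5) tends to

$$\frac{\pi^6}{576}+\beta\Big(1-\frac{\pi^2}{12}\Big)+\gamma W=1.995038\ldots.$$

For the left side, write $c_i=\frac23\nu a(1+u_i)$ for $0<i<k$. Then $\limsup\max_iu_i\le\gamma\sqrt W/\beta<0.21$. So eventually

$$\log(1+u_i)\ge\frac{2u_i}{2+u_i}\ge\frac{u_i}{1.105},$$

and therefore

$$\liminf\sum_iw_i\log c_i\ge\frac{\pi^2}{12}\log\frac{\pi^4}{48}+\Big(1-\frac{\pi^2}{12}\Big)\log\beta+\frac{\gamma W}{1.105\,\beta}.$$

The three terms exceed $0.58207$, $0.08835$ and $0.01866$, so their sum exceeds $0.68908$.

Finally $nF_{n-1}^2\to1/2$ by (4.2). Every limit point of $H_{n-1}/F_{n-1}$ thus lies between $(2/1.99504)^{1/2}>1.0012$ and $(2e^{-0.68908})^{1/2}<1.0021$. ∎

The maximizer for step $k$ is solved exactly at step $k+1$, whereas Frank's example stays hard to the end. The next theorem shows that any large gain over Frank's example at an early step forces an exponentially small residual at the last one. Its proof is a finite, quantitative form of the argument for Krein's theorem on entire functions whose reciprocals have partial fraction expansions (see [7, Lecture 16]).

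We use Boole's identity [11]: if $c_j>0$ and the $t_j$ are real, then for $s>0$ the set $\{u\in\mathbb R:|\sum_jc_j/(u-t_j)|>s\}$ has measure $2\sum_jc_j/s$.

**Theorem 4.3** *Let $\lambda\in[1,\kappa]^n$ have distinct entries, and put $B=1/\big(\sqrt n\,\rho_{n-1}(\lambda)\big)$. Then $B\ge1$, and for $1\le k<n$,*

$$\rho_k(\lambda)^2\le3.22\,\frac{\sqrt\kappa}n\cdot\frac{1+\log B}{2k+1}. \tag{4.7}$$

*In particular, if $\lambda\in[1,\kappa_n]^n$ and $\rho_{n-1}(\lambda)\ge F_{n-1}$, then $\rho_k(\lambda)\le2.6\,F_k$ for all $1\le k<n$.*

*Proof:* After scaling, $1=\lambda_1<\dots<\lambda_n\le\kappa$. Let $L_1,\dots,L_n$ be the absolute Lagrange coefficients of these $n$ nodes, so that $B^2=\sum_jL_j^2$ by (2.2). Put $a_j=\lambda_j^{-1/2}$ and $S=\sum_ja_j^2$. Then

$$\log B\ge\log L_1=-\sum_{j\ge2}\log(1-a_j^2)\ge S-1\ge0.$$

Hence $S\le1+\log B\le B$, and $V:=\sum_jL_ja_j\le B\sqrt S\le B^{3/2}$.

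Consider the rational function

$$R(u)=\prod_j\Big(1-\frac{a_j^2}{u^2}\Big)^{-1}=1+\sum_j\frac{(-1)^{j-1}L_ja_j}2\Big(\frac1{u-a_j}-\frac1{u+a_j}\Big).$$

For $|u|>1$, convexity gives $0\le\log R(u)\le-S\log(1-u^{-2})$. The integral of $\log^+|R|$ over $|u|>1$ is therefore at most $4S\log2$.

Apply Boole's identity to the positive and the negative residues separately. It shows that $\{|R-1|>s\}$ has measure at most $4V/s$. By decreasing rearrangement,

$$\int_{-1}^1\log^+|R|\,du\le\int_0^2\log\Big(1+\frac{4V}s\Big)ds\le2+2\log(1+2V)\le2+2\log3+3\log B.$$

Adding the two estimates gives $\int_{\mathbb R}\log^+|R|\,du\le7(1+\log B)$.

For $a,y>0$, the Poisson formula for the half-plane and its limit as $y\to0$ give

$$\log(1+a^2y^2)=\frac y\pi\int_{\mathbb R}\frac{\log|1-a^2/u^2|}{1+y^2u^2}\,du,\qquad\int_{\mathbb R}\log\Big|1-\frac{a^2}{u^2}\Big|\,du=0.$$

By the second identity, $\log^+|1/R|$ and $\log^+|R|$ have equal integrals. The first then yields

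$$\sum_j\log(1+a_j^2y^2)\le\frac y\pi\int_{\mathbb R}\log^+|1/R|\,du\le\frac{7y}\pi(1+\log B).$$

Now take $y=\sqrt\kappa/(2k+1)$ and $p(\lambda)=q(4\lambda/\kappa)$, where $q$ is the polynomial (4.3) of degree $k$. Then $p(0)=1$ and

$$p(\lambda_j)^2\le\min\{1,a_j^2y^2\}\le\frac{\log(1+a_j^2y^2)}{\log2}.$$

Summing over $j$ proves (4.7), because $7/(\pi\log2)<3.22$.

For the last claim, $\rho_{n-1}(\lambda)>0$ forces distinct entries. By (4.2), $B<\sqrt2$ and $nF_k^2\ge\frac37\cdot\frac{2n+1}{2k+1}$. With (4.1) and (4.7),

$$\frac{\rho_k(\lambda)^2}{F_k^2}\le3.22\Big(1+\frac{\log2}2\Big)\frac{14}{3\pi}<6.5<2.6^2.\qquad∎$$

**Remark 4.1** The other example in [8], the model problem $\operatorname{tridiag}(-1,2,-1)$, is far from extremal even at the last step. Its residual there has order $1/n$ by [8, Theorem 4.1]. For its condition number, (3.5) shows that $H$ has order $1/\sqrt n$.

## 5 Concluding Remarks

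For unbiased right-hand sides, Frank's example is far from the hardest case in the middle of the iteration. Theorems 4.2 and 4.3 give a precise sense in which its reputation is nevertheless deserved. For large $n$ it is within 0.21% of the hardest case at the last step, and among the competitors that match it there it is the hardest at every step, up to a factor $2.6$.

The results have two further readings.

- If $g$ is uniformly distributed on the unit sphere, inserting the minimizer of (1.1) shows that the mean square relative residual is at most $\rho_k^2$. Hence, for every positive definite matrix of order $n$ and condition number $\kappa$, this mean square is at most $M^2N/n$.
- The number $1/(n\rho_k^2)$ is the variance of the degree $k$ least squares prediction at $0$ from independent unit-variance observations at $\lambda_1,\dots,\lambda_n$. Theorems 2.1, 3.1 and 3.2 thus also treat the extrapolation problem of Hoel and Levine [6] when exactly $n$ observations are available.

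One range of parameters is not settled asymptotically: $n-k$ bounded, with $k/\sqrt\kappa$ bounded above and away from zero. There (3.5) determines $H$ within a factor $\sqrt8$. Theorem 4.2 shows that a well-chosen reference can do much better, but we have no closed form for $H$ in this range.

## References

[1] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[2] L. Bos, N. Levenberg, and J. Ortega-Cerdà, *Optimal polynomial prediction measures and extremal polynomial growth*, arXiv:1912.12462.

[3] W. L. Frank, *Solution of linear systems by Richardson's method*, J. ACM, 7 (1960), pp. 274–286.

[4] G. H. Golub and D. P. O'Leary, *Some history of the conjugate gradient and Lanczos algorithms: 1948–1976*, SIAM Rev., 31 (1989), pp. 50–102.

[5] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–194.

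[6] P. G. Hoel and A. Levine, *Optimal spacing and weighting in polynomial prediction*, Ann. Math. Statist., 35 (1964), pp. 1553–1560.

[7] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, Providence, RI, 1996.

[8] R.-C. Li, *A note on hard cases for conjugate gradient method*, Technical Report 06-01, Department of Mathematics, University of Kentucky.

[9] R.-C. Li, *On Meinardus' examples for the conjugate gradient method*, Math. Comp., 77 (2008), pp. 335–352.

[10] J. Liesen and P. Tichý, *On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices*, Electron. Trans. Numer. Anal., 20 (2005), pp. 180–197.

[11] L. H. Loomis, *A note on the Hilbert transform*, Bull. Amer. Math. Soc., 52 (1946), pp. 1082–1086.

[12] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numer. Math., 5 (1963), pp. 14–23.

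[13] E. Paquette and T. Trogdon, *Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices*, arXiv:2007.00640.

[14] F. Pukelsheim and S. Rieder, *Efficient rounding of approximate designs*, Biometrika, 79 (1992), pp. 763–770.

[15] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, Providence, RI, 4th ed., 1975.

[16] H. Theil and L. Schrage, *The apportionment problem and the European Parliament*, European Economic Review, 9 (1977), pp. 247–263.
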